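\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}

\title{Stable Location Estimation from Pairwise Lines\\ on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of $n$ locations in $\R^d$ from noisy measurements of the unsigned lines through $m$ of their pairs, which is the camera location step of structure from motion. Known guarantees either restrict the measurement graph and the geometry, or need noise below the inverse of a condition number. We give a polynomial-time estimator that needs neither. For every graph and every configuration, it returns locations whose mean squared angular error over the edges is $O(\alpha^{-1}\sqrt{n/m}\,\log(\kappa m))$, where $\kappa$ measures the range of scales in the configuration. We assume only that the measurements are independent and that each true line is the principal axis of its measurement, with eigenvalue gap $\alpha$. The noise laws are unknown, may differ from edge to edge, and may consist mostly of isotropic outliers.

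The estimator keeps the matrix lifting of \"Ozye\c{s}il, Singer and Basri, but replaces their repulsion constraints by one pass of indefinite rank-$d$ updates. Its error tends to zero once the average degree exceeds $\alpha^{-2}$ by a polylogarithmic factor, and degree of order $\alpha^{-2}$ is necessary. Under the planted clique hypothesis, no polynomial-time method improves the exponent in $\sqrt{n/m}$, although exhaustive search attains $n/m$ up to a logarithm.
\end{abstract}

\section{Introduction}
Many positioning problems in computer vision, robotics and sensor networks ask for a point configuration, given measurements on some of its pairs. In the problem studied here the unknown is $\bt=(\bt_1,\dots,\bt_n)\in\R^{dn}$, with $d\ge2$. Each edge $e=(i,j)$ of a graph $G=(V,E)$ carries a noisy measurement of the line through $\bt_i$ and $\bt_j$, that is, of the projection
\begin{equation}
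\Pi_e(\bt)=\frac{(\bt_i-\bt_j)(\bt_i-\bt_j)^T}{\|\bt_i-\bt_j\|^2}.
\end{equation}
Neither lengths nor signs are observed. With exact lines the problem is linear, and parallel rigidity theory tells when the solution is unique up to translation and signed scale~\cite{Whiteley,OSB}. We ask what an efficient method can guarantee from noisy lines when the graph and the locations are both arbitrary.

\medskip
\noindent{\bf Camera Location Estimation in SfM:}
In structure from motion (SfM) the $\bt_i$ are camera centers. Photo collections give irregular graphs that depend on the geometry, and the cameras cluster at many scales. Least squares solutions~\cite{Govindu} then tend to collapse onto a few points. \"Ozye\c{s}il, Singer and Basri~\cite{OSB} countered this with repulsion constraints $\|\bt_i-\bt_j\|\ge1$ and a semidefinite relaxation (SDR). The SDR is exact on noiseless parallel rigid instances. Its error bound is proportional to the largest measurement error, with a factor that grows polynomially in the number of edges, the inverse of the shortest edge and the inverse of a spectral gap.

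Later theory has concentrated on outliers among exact measurements. ShapeFit~\cite{HLV} and least unsquared deviations~\cite{OS,LSZ} recover the locations exactly despite adversarial corruptions. These results concern Gaussian locations on random graphs of polynomial degree, or deterministic conditions modelled on that case. Recent guarantees based on cycle consistency~\cite{CycleSync,TriDE} allow other graphs, provided that every edge lies in enough clean and well-shaped triangles. To our knowledge, no published guarantee gives vanishing error at a fixed noise level for arbitrary graphs and locations.

The difficulty is that the usual convex costs weight each edge by its unknown length. Noise on long edges then drowns the short ones, and shrinking part of the configuration lowers the cost. Angular costs~\cite{WS,ZCL} avoid both defects, but they are non-convex and are minimized by local methods.

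\medskip
\noindent{\bf Main Contributions and Broader Context:}
\begin{enumerate}
\item[(i)] We give a polynomial-time estimator with mean squared angular error of order $\alpha^{-1}\sqrt{n/m}$, up to one logarithm, on every graph and for every configuration (Theorem~\ref{thm:main}). We assume no rigidity, expansion, triangles or general position, and the range of scales enters only through the logarithm.
\item[(ii)] For parallel rigid instances we deduce a bound on the locations themselves (Corollary~\ref{cor:loc}). For a fixed noise level, it decreases as the average degree grows.
\item[(iii)] We show that the required degree is optimal up to logarithmic factors (Proposition~\ref{prop:stat}). Under the planted clique hypothesis, the exponent of the rate is optimal among polynomial-time methods (Theorem~\ref{thm:hard}). Exhaustive search does quadratically better, so under that hypothesis location estimation has a statistical--computational gap.
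\end{enumerate}

The closest earlier result that we know is one-dimensional. Makarychev, Makarychev and Vijayaraghavan~\cite{MMV} sort from noisy comparisons on an arbitrary graph, using approximation algorithms for feedback arc set.

Several of our tools come from learning theory. Rescaling space to handle small margins goes back to noisy halfspace learning~\cite{BFKV,Cohen}, and reweighting by the current margin appears in~\cite{CKMY,CKST}. Those papers use samples polynomial in the dimension or in the inverse margin, whereas we need nearly linear and polylogarithmic dependence. Our update is a mirror descent step for the log-determinant, as in~\cite{KSD,Christiano}, with a normalization reminiscent of Tyler's~\cite{Tyler}. The auxiliary program of \S\ref{sec:base} is max-norm denoising, analyzed by Grothendieck's inequality as in~\cite{SS,GV}. The lower bound follows the use of planted clique in~\cite{BR}, and many small clusters are also the obstacle in graphon estimation~\cite{LG}. The new step is the particular update \eqref{eq:update}. It prevents collapse at all scales, tolerates an inaccurate auxiliary estimate, and can be rounded at the cost of a constant factor.

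\medskip
\noindent{\bf Organization of the Paper:}
The estimator and its guarantees are in \S\ref{sec:loc}. Unknown noise laws are handled in \S\ref{sec:base}, and optimality is treated in \S\ref{sec:opt}. We conclude in \S\ref{sec:concl}. The longer proofs are in the appendices.

\medskip
\noindent{\bf Notation:}
The graph $G$ is simple, with $n$ vertices and $m$ edges, and need not be connected. For $e=(i,j)$ with $i<j$, the matrix $B_e\in\R^{d\times dn}$ is defined by $B_e\bt=\bt_i-\bt_j$, so $B_eB_e^T=2I_d$. A configuration is \emph{proper} if $B_e\bt\ne\mathbf 0$ for all $e\in E$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\ip XY=\tr(X^TY)$, and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. The constants $C,c>0$ depend only on $d$.

\section{Location Estimation}\label{sec:loc}
Let the true configuration $\bt^0$ be proper, and normalize it by $\sum_i\bt^0_i=\mathbf 0$ and $\|\bt^0\|=1$. Put $\Gamma^0_e=\Pi_e(\bt^0)$ and $Q^0_e=I_d-\Gamma_e^0$. We are given a number
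\[
\kappa\ge\Big(\min_{e\in E}\|B_e\bt^0\|^2\Big)^{-1},\qquad\text{and we set}\qquad \Lambda=\log(2\kappa m^2).
\]
Since $\|B_e\bt^0\|^2\le2$, we have $\kappa\ge1/2$.

\subsection{Noise Model and Error Function}
The measurements $\Gamma_e$, $e\in E$, are independent random rank-one orthogonal projections, with means $M_e=\E\Gamma_e$. We say that they have \emph{gaps} $\alpha_e\in[0,1]$ and \emph{bias} $\beta\in[0,1]$ if, for each $e$, there is a symmetric matrix $M^0_e$ such that
\begin{itemize}
\item $B_e\bt^0$ is a leading eigenvector of $M_e^0$, and $\lambda_d(M^0_e)-\lambda_{d-1}(M^0_e)\ge\alpha_e$;
\item $\|M_e-M^0_e\|\le\beta/2$.
\end{itemize}
Only $\beta$ is known to the estimator, and the main case is $\beta=0$. Let $\mu_e=\lambda_d(M_e)$ and $\Delta_e=\mu_eI_d-M_e$. By Weyl's inequality, $\Delta_e$ is within $\beta$ of the same matrix formed from $M_e^0$. Hence
\begin{equation}\label{eq:model}
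\|\Delta_e\Gamma^0_e\|\le\beta,\qquad \Delta_e\succeq\alpha_eQ^0_e-\beta I_d .
\end{equation}

The synthetic experiments of~\cite{OSB} add Gaussian noise of size $\sigma$ to each direction and replace it by a uniform one with probability $p$. That model has $\beta=0$ and a positive gap for all $\sigma<\infty$ and $p<1$. Here $\sigma$ and $p$ may also vary with the edge in an unknown way. Deterministic errors of angle at most $\epsilon$ are covered with $\beta=2\epsilon$. Replacing each measurement independently, with probability $q$, by one from an arbitrary law adds $2q$ to $\beta$.

For proper $\bt$, let $\theta_e(\bt)$ be the angle between its line on $e$ and the true line, so that $\sin^2\theta_e(\bt)=\ip{Q^0_e}{\Pi_e(\bt)}$. Our error functions are
\begin{equation}
\Err(\bt)=\frac1m\sum_{e\in E}\sin^2\theta_e(\bt),\qquad
\Risk(\bt)=\frac1m\sum_{e\in E}\alpha_e\sin^2\theta_e(\bt).
\end{equation}
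They compare with the true lines, not the measured ones, and they do not depend on the lengths of the edges.

\subsection{Location Estimation by Sequential Rescaling}
A \emph{baseline} for $e$ is a function $b_e$ from lines to $[0,1]$ whose \emph{deficit}
\[
\rho_e=\mu_e-\E\,b_e(\Gamma_e)
\]
is nonnegative. If $\mu_e$ is known, the constant $b_e=\mu_e$ has deficit zero. In \S\ref{sec:base} we compute baselines from the data.

As in~\cite{OSB}, we lift $\bt\bt^T$ to a positive semidefinite matrix $T$. We regard $T$ as a covariance and update its inverse $A$, starting from $A_0=I_{dn}$. When the $k$th edge $e=e_k$ is read, we form the $d\times d$ matrices
\begin{align*}
\Sigma&=B_eA_{k-1}^{-1}B_e^T, & S&=\Sigma^{1/2}/\tr(\Sigma^{1/2}),\\
P&=b_e(\Gamma_e)I_d-\Gamma_e, & W&=\tfrac12(PS+SP)-\beta I_d .
\end{align*}
With a step size $0<\eta\le1/4$, we then set
\begin{equation}\label{eq:update}
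A_k=A_{k-1}+\eta\,B_e^T\Sigma^{-1/2}W\Sigma^{-1/2}B_e .
\end{equation}
The increment may be indefinite, but $A_k$ stays positive definite (Lemma~\ref{lem:det}).

The update has three useful properties. First, it acts in coordinates in which the edge has identity covariance. An angular error therefore raises $\log\det A$ by an amount that does not depend on the length of the edge. Second, $(\bt^0)^TA\bt^0$ does not increase in expectation. This bounds every edge of $T$ from below, and so does the work of the repulsion constraints. Third, the matrix $S$ dominates, up to a factor $d$, the mean line of a Gaussian vector with covariance $\Sigma$. Errors measured through $S$ thus survive Gaussian rounding.

\begin{algorithm}[ht]
\caption{Location estimation by sequential rescaling}\label{alg}
\begin{algorithmic}
\STATE Input: $G$, $\{\Gamma_e\}$, $\kappa$, $\beta$, and an integer $N$ with $n\le N\le m/3$.
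\STATE Order the edges uniformly at random.
\STATE Let $E_0$ be the first $N$ edges, and $e_1,\dots,e_N$ the next $N$.
\STATE Compute baselines from the measurements on $E_0$ (\S\ref{sec:base}).
\STATE Set $\eta=\frac14\sqrt{n/N}$ and $A_0=I_{dn}$, and apply \eqref{eq:update} for $k=1,\dots,N$.
\STATE Draw $k$ uniformly from $\{1,\dots,N\}$ and output $\hat\bt\sim\mathcal N(\mathbf 0,A_{k-1}^{-1})$.
\end{algorithmic}
\end{algorithm}

\subsection{Stability of the Estimator}
We begin with a guarantee for the updates alone. It holds for every order of the edges.

\begin{proposition}[Cumulative Error]\label{prop:online}
Fix distinct edges $e_1,\dots,e_N$, baselines for them, and $0<\eta\le1/4$. Let $\hat\bt^k\sim\mathcal N(\mathbf 0,A_{k-1}^{-1})$. Then
\[
\sum_{k=1}^N\alpha_{e_k}\E\sin^2\theta_{e_k}(\hat\bt^k)
\le d\Big(\frac{dn\Lambda}{\eta}+2\eta N+(2d+1)\beta N+\sum_{k=1}^N\rho_{e_k}\Big).
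\]
\end{proposition}
The proof is in Appendix~\ref{app:online}. Our main result follows.

\begin{theorem}[Stability on Every Graph]\label{thm:main}
For every graph with $m\ge3n$, every proper $\bt^0$, and all measurements with gaps $\alpha_e$ and bias $\beta$, the output of Algorithm~\ref{alg} is almost surely proper and satisfies
\[
\E\,\Risk(\hat\bt)\le C\Big(\Lambda\sqrt{n/N}+\beta\Big).
\]
In particular, if $\beta=0$, all $\alpha_e\ge\alpha>0$ and $N=\lfloor m/3\rfloor$, then
\begin{equation}\label{eq:rate}
\E\,\Err(\hat\bt)\le\frac{C\log(2\kappa m^2)}{\alpha}\sqrt{\frac nm}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Directions determine locations only under a rigidity assumption. Let $L^0=\sum_eB_e^TQ^0_eB_e$. The instance is \emph{parallel rigid} if the null space of $L^0$ is spanned by $\bt^0$ and the translations, that is, if $\lambda_{d+2}(L^0)>0$. Let $H$ be the projection onto the translations. Given $\ell\ge\max_e\|B_e\bt^0\|$, consider the program
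\begin{equation}\label{eq:sdr}
\begin{aligned}
\underset{T\succeq0}{\text{minimize}}\quad&\sum_{e\in E}\ip{I_d-\Pi_e(\hat\bt)}{B_eTB_e^T}\\
\text{subject to}\quad&\tr T=1,\quad\tr(HT)=0,\quad\tr(B_eTB_e^T)\le\ell^2\quad(e\in E).
\end{aligned}
\end{equation}

\begin{corollary}[Location Stability]\label{cor:loc}
Suppose that the instance is parallel rigid, all $\alpha_e\ge\alpha>0$, and $N=\lfloor m/3\rfloor$. Let $\tilde\bt$ be a unit leading eigenvector of a solution $T$ of \eqref{eq:sdr}. Then
\[
\E\min_{a\in\R}\|a\tilde\bt-\bt^0\|^2\le\frac{C}{\alpha}\cdot\frac{m\ell^2}{\lambda_{d+2}(L^0)}\Big(\Lambda\sqrt{\frac nm}+\beta\Big).
\]
\end{corollary}
\begin{proof}
The matrix $\bt^0(\bt^0)^T$ is feasible, with cost at most $m\ell^2\Err(\hat\bt)$. Since $\|\Pi_e(\hat\bt)-\Gamma^0_e\|=\sin\theta_e(\hat\bt)$, we have
\[
Q^0_e\preceq2(I_d-\Pi_e(\hat\bt))+2\sin^2\theta_e(\hat\bt)\,I_d .
\]
It follows that $\tr(L^0T)\le4m\ell^2\Err(\hat\bt)$. Put $\tau=1-(\bt^0)^TT\bt^0$. Rigidity and $\tr(HT)=0$ give $\tau\le\tr(L^0T)/\lambda_{d+2}(L^0)$.

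The largest eigenvalue of $T$ is at least $1-\tau$, so $T\succeq(1-\tau)\tilde\bt\tilde\bt^T$. Pairing with $I-\bt^0(\bt^0)^T$ gives $(1-\tau)(1-(\tilde\bt^T\bt^0)^2)\le\tau$. Hence
\[
\min_a\|a\tilde\bt-\bt^0\|^2=1-(\tilde\bt^T\bt^0)^2\le2\tau .
\]
Now apply Theorem~\ref{thm:main} and $\Err\le\Risk/\alpha$.
\end{proof}

\begin{remark}
The algorithm reads only $2N$ random measurements. Suppose that the measured pairs form a uniformly random graph with $m\ge3n$ edges, and that the noise model and the bound $\kappa$ hold for all pairs. We can then run the algorithm on the complete graph, with $N=\lfloor m/3\rfloor$, and obtain \eqref{eq:rate} for the average over all $\binom n2$ pairs. When this bound tends to zero, the side directions of almost all triangles of an arbitrary point set are recovered, whatever their size.
\end{remark}

\begin{remark}
Without further assumptions, one cannot ask for much more than a small angular error. Let $\bu$ be another configuration covered by $\kappa$, with $\Err(\bu)\le\epsilon^3\le1/8$. At most $\epsilon m$ edges have $\sin\theta_e(\bu)>\epsilon$. Put uniformly random lines on these edges and the lines of $\bt^0$ on the others. The data fit the model for both $\bt^0$ and $\bu$, with $\beta=2\epsilon$ and with $\alpha_e=1$ on all but $\epsilon m$ edges. No estimator can tell which of the two produced them.
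\end{remark}

\begin{remark}
For fixed $d$, the Woodbury formula updates $A_k^{-1}$ in $O(n^2)$ operations. The eigenvalues of $A_k$ lie in $[2^{-N},2^N]$, where the update is $2^{O(N)}$-Lipschitz, so polynomially many bits of precision suffice. If the $\mu_e$ are known, Algorithm~\ref{alg} needs no convex solver. In that case the choice $\eta=\min\{1/4,\sqrt{n\Lambda/N}\}$ in the same proof replaces $\Lambda$ by $\sqrt\Lambda$ in Theorem~\ref{thm:main}.
\end{remark}

\section{Baseline Estimation}\label{sec:base}
The number $\mu_e$ describes the reliability of edge $e$, and it cannot be estimated accurately from one measurement. We only need a statistic with roughly the right mean. If $Z_e\succeq0$ and $\tr Z_e\le1$, then $b_e(\Gamma)=\ip\Gamma{Z_e}$ is a baseline, however wrong $Z_e$ may be. Its deficit is small when $Z_e$ is close to the true line.

Let $\mathcal Z$ be the set of families $(Z_e)_{e\in E}$ of $d\times d$ matrices with the following properties:
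\begin{itemize}
\item $Z_e\succeq0$ and $\tr Z_e\le1$ for all $e$;
\item for each $a,b\le d$, there are vectors $\mathbf p_i,\mathbf q_j$ in a Hilbert space, of squared norm at most $\Lambda$, with $(Z_e)_{ab}=\ip{\mathbf p_i}{\mathbf q_j}$ for all $e=(i,j)$.
\end{itemize}
In terms of the Gram matrices of these vectors,
\begin{equation}\label{eq:pilot}
\underset{Z\in\mathcal Z}{\text{maximize}}\quad\frac1N\sum_{e\in E_0}\ip{\Gamma_e}{Z_e}
\end{equation}
is a semidefinite program. Let $\hat Z$ be a feasible point with value within $1/m$ of the optimum. For $e\notin E_0$ we use $b_e(\Gamma)=\ip\Gamma{\hat Z_e}$. Conditionally on $E_0$ and its measurements, this is a baseline with deficit $\rho_e=\mu_e-\ip{M_e}{\hat Z_e}\ge0$. We define $\rho_e$ by the same formula on $E_0$.

\begin{proposition}[Average Deficit]\label{prop:base}
\[
\E\,\frac1m\sum_{e\in E}\rho_e\le\beta+\frac3m+10d^2\Lambda\sqrt{\frac nN}.
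\]
\end{proposition}
The proof is in Appendix~\ref{app:base}.

The $\hat Z_e$ alone do not solve the problem. They need not be the lines of any configuration, and their errors may fall on the longest edges, where they would dominate a length-weighted cost. In Proposition~\ref{prop:online}, each such error costs at most a constant.

\section{Optimality}\label{sec:opt}
In this section $\beta=0$ and all gaps $\alpha_e$ equal $\alpha>0$. We first disregard running time.

\begin{proposition}[Statistical Limits]\label{prop:stat}
\begin{enumerate}
\item[(a)] On every graph with $m\ge n$, some estimator $\check\bt$ satisfies $\E\,\Err(\check\bt)\le Cn\log m/(\alpha^2m)$ for all proper configurations and all noise laws.
\item[(b)] On every graph with maximum degree between $1$ and $c/\alpha^2$, every estimator has $\E\,\Err\ge c$ for some configuration with $\kappa\le Cn^3$ and some noise law.
\end{enumerate}
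\end{proposition}
The proof is in Appendix~\ref{app:stat}.

The bound \eqref{eq:rate} tends to zero when $m/n\gg\Lambda^2/\alpha^2$. By part (b), this condition is optimal up to the factor $\Lambda^2$. Above the threshold, part (a) is quadratically better than \eqref{eq:rate}. We show that this difference is a cost of computation.

The \emph{planted clique hypothesis} (see~\cite{BR}) concerns two distributions: the random graph $G(r,1/2)$, and the same graph with a clique planted on $\lfloor r^{1/2-\epsilon}\rfloor$ uniformly random vertices. It states that, for each fixed $\epsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes them with error probabilities tending to zero.

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Assume the planted clique hypothesis. Fix $d\ge2$, $\delta>0$ and a rational $h\ge0$. Let $G_k$ be the disjoint union of $\lfloor k^h\rfloor$ complete graphs on $k$ vertices. No randomized polynomial-time estimator achieves
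\[
\E\,\Err\le(n/m)^{1/2+\delta}
\]
on $G_k$, for all large $k$, over all configurations and noise laws with $\kappa=n^{14}$ and $\alpha=1/4$.
\end{theorem}
The proof is in Appendix~\ref{app:hard}. The case $h=0$ is the complete graph, and in general the degree is about $n^{1/(1+h)}$. Here $\Lambda=O(\log n)$, so the exponent $1/2$ in \eqref{eq:rate} cannot be improved at any of these densities.

\section{Conclusion and Future Work}\label{sec:concl}
Independent, centered noise can be averaged out efficiently on every measurement graph, even when the cameras occupy very different scales. The output is an actual configuration. Its mean squared angular error decays at the best polynomial rate that the planted clique hypothesis allows.

The guarantee is an average over edges. It does not give exact recovery, and it does not cover an adversary who chooses which edges to corrupt. In these respects the results of~\cite{HLV,LSZ,CycleSync} are stronger where they apply. We have not tested the algorithm numerically. It would be useful to know whether $\log\kappa$ can be removed from the error bound, and whether signed directions allow the rate $n/m$ in polynomial time.

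\appendix
\section{Proof of Proposition~\ref{prop:online}}\label{app:online}
We bound $\log\det A_N$ from both sides. Throughout, $\Sigma,S,P,W$ refer to step $k$, and $e=e_k$. We write $\E_k$ for expectation over $\Gamma_e$, given the earlier measurements. The matrices $\Sigma$ and $S$ depend only on the earlier measurements. Moreover,
\[
\|P\|\le1,\qquad \|S\|_F\le\tr S=1,\qquad \E_kP=\Delta_e-\rho_eI_d .
\]

\begin{lemma}\label{lem:det}
We have $\frac12A_{k-1}\preceq A_k\preceq\frac32A_{k-1}$, and
\[
\log\det A_k-\log\det A_{k-1}\ge\eta\big(\ip PS-2d\beta-2\eta\big).
\]
\end{lemma}
\begin{proof}
The matrix $U=A_{k-1}^{-1/2}B_e^T\Sigma^{-1/2}$ satisfies $U^TU=I_d$, and
\[
A_k=A_{k-1}^{1/2}(I+\eta UWU^T)A_{k-1}^{1/2}.
\]
Since $\eta\|W\|\le\eta(1+\beta)\le1/2$, the first claim follows. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the increment of the log-determinant is
\[
\log\det(I_d+\eta W)\ge\eta\tr W-\eta^2\|W\|_F^2 .
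\]
Finally, $\tr W=\ip PS-d\beta$ and $\|W\|_F^2\le2+2d\beta^2$, while $2\eta d\beta^2\le d\beta$.
\end{proof}

In particular, the random variables in the next two lemmas are bounded. Put $Y_k=(\bt^0)^TA_k\bt^0$, so that $Y_0=1$. Write also $\bx=B_e\bt^0$ and $s=\tr(\Sigma^{1/2})$.

\begin{lemma}\label{lem:mart}
$\E_kY_k\le Y_{k-1}$. Hence $\E Y_k\le1$ for all $k$.
\end{lemma}
\begin{proof}
Let $\by=\Sigma^{-1/2}\bx$. Then $S\by=\bx/s$, and therefore
\[
Y_k-Y_{k-1}=\eta\,\by^TW\by=\eta\Big(\frac{\by^TP\bx}{s}-\beta\|\by\|^2\Big).
\]
We have $\E_k\,\by^TP\bx=\by^T\Delta_e\bx-\rho_e\,\bx^T\Sigma^{-1/2}\bx$. The second term is nonpositive because $\rho_e\ge0$. By \eqref{eq:model}, the first is at most $\beta\|\by\|\|\bx\|$. Since $\|\bx\|=\|\Sigma^{1/2}\by\|\le s\|\by\|$, we get $\E_k\,\by^TP\bx\le\beta s\|\by\|^2$.
\end{proof}

\begin{lemma}\label{lem:growth}
$\E\log\det A_N\le dn\Lambda$.
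\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $A_{k-1}^{-1}\succeq\bt^0(\bt^0)^T/Y_{k-1}$. Thus $\Sigma\succeq\bx\bx^T/Y_{k-1}$, and
\[
s\ge\|\Sigma\|^{1/2}\ge(\kappa Y_{k-1})^{-1/2}.
\]
Also $\Sigma\succeq2I_d/\|A_{k-1}\|$, so $\|\Sigma^{-1/2}\|\le(\|A_{k-1}\|/2)^{1/2}$. Dropping the term with $\beta$ in \eqref{eq:update} gives
\[
A_k\preceq A_{k-1}+\frac{\eta}{2s}B_e^T\big(\Sigma^{-1/2}P+P\Sigma^{-1/2}\big)B_e .
\]
Since $\|B_e\|^2=2$ and $A_k\succ0$, it follows that
\[
\|A_k\|\le\|A_{k-1}\|+2\eta\Big(\frac{\kappa Y_{k-1}\|A_{k-1}\|}2\Big)^{1/2}
\le\Big(\|A_{k-1}\|^{1/2}+\eta\sqrt{\kappa Y_{k-1}/2}\Big)^2 .
\]
Take square roots, sum over $k$, and use $\E\sqrt{Y_{k-1}}\le1$. This gives
\[
\E\|A_N\|^{1/2}\le1+\eta N\sqrt{\kappa/2}\le m\sqrt{2\kappa}=e^{\Lambda/2}.
\]
Here we assumed $m\ge2$, which is the only case used below. Now apply Jensen's inequality to $\log\det A_N\le2dn\log\|A_N\|^{1/2}$.
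\end{proof}

\begin{lemma}\label{lem:round}
If $\bu\sim\mathcal N(\mathbf 0,\Sigma)$, then $\E\,\bu\bu^T/\|\bu\|^2\preceq dS$.
\end{lemma}
\begin{proof}
We may assume that $\Sigma$ is diagonal, with entries $s_1^2\ge\dots\ge s_d^2>0$. By sign symmetry the expectation is diagonal. Its first entry is at most $1$. For $i>1$, polar coordinates show that its $i$th entry is at most
\[
\E\frac{u_i^2}{u_1^2+u_i^2}=\frac1{2\pi}\int_0^{2\pi}\frac{s_i^2\sin^2\phi}{s_1^2\cos^2\phi+s_i^2\sin^2\phi}\,d\phi=\frac{s_i}{s_1+s_i}.
\]
So the $i$th entry is at most $s_i/s_1\le ds_i/(s_1+\dots+s_d)$ for every $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
We take $m\ge2$, as everywhere in \S\ref{sec:loc}. By \eqref{eq:model},
\[
\E_k\ip PS=\ip{\Delta_e}S-\rho_e\ge\alpha_e\ip{Q^0_e}S-\beta-\rho_e .
\]
Sum Lemma~\ref{lem:det} over $k$ and take expectations. With Lemma~\ref{lem:growth} and $\log\det A_0=0$, and writing $S_k$ for the matrix $S$ of step $k$, we obtain
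\[
\sum_{k=1}^N\alpha_{e_k}\E\ip{Q^0_{e_k}}{S_k}\le\frac{dn\Lambda}\eta+2\eta N+(2d+1)\beta N+\sum_{k=1}^N\rho_{e_k}.
\]
Given $A_{k-1}$, the vector $B_{e_k}\hat\bt^k$ has law $\mathcal N(\mathbf 0,\Sigma)$. Lemma~\ref{lem:round} therefore gives $\E\sin^2\theta_{e_k}(\hat\bt^k)\le d\,\E\ip{Q^0_{e_k}}{S_k}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}
We use four standard facts, here and in the next two appendices.
\begin{enumerate}
\item[(F1)] If $X$ takes values in an interval of length $w$, then $\E e^{s(X-\E X)}\le e^{s^2w^2/8}$~\cite{Hoeffding}.
\item[(F2)] The expectation of a convex function of the sum of a sample drawn without replacement is at most its value for a sample drawn with replacement~\cite[Theorem 4]{Hoeffding}.
\item[(F3)] If $\E e^{X_u}\le1$ for all $u$ in a finite set $\mathcal C$, then $\E\max_uX_u\le\log|\mathcal C|$. This follows from Jensen's inequality.
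\item[(F4)] Grothendieck's inequality (see~\cite{GV}): for a real matrix $(g_{ij})$ and vectors of squared norm at most $\Lambda$,
\[
\Big|\sum_{i,j}g_{ij}\ip{\mathbf p_i}{\mathbf q_j}\Big|\le2\Lambda\max_{x,y\in\{\pm1\}^n}\sum_{i,j}g_{ij}x_iy_j .
\]
\end{enumerate}

\begin{lemma}\label{lem:fourier}
There is $Z^0\in\mathcal Z$ with $Z^0_e=\varphi_e\Gamma^0_e$ and $1-2/m\le\varphi_e\le1$ for all $e$.
\end{lemma}
\begin{proof}
Let $\bg\sim\mathcal N(\mathbf 0,I_d)$. Differentiating $\E\cos(\bg^T\by)=e^{-\|\by\|^2/2}$ twice gives
\[
\E\big[(I_d-\bg\bg^T)\cos(\bg^T\by)\big]=\by\by^Te^{-\|\by\|^2/2}.
\]
Let $r_0=m^{-1/2}$ and $r_1=(2\kappa m)^{1/2}$. For $\bx=B_e\bt^0$, define
\[
Z^0_e=\int_{r_0}^{r_1}\E\big[(I_d-\bg\bg^T)\cos(r\,\bg^T\bx)\big]\frac{dr}r
=\Big(e^{-r_0^2\|\bx\|^2/2}-e^{-r_1^2\|\bx\|^2/2}\Big)\Gamma^0_e .
\]
Since $1/\kappa\le\|\bx\|^2\le2$, the scalar factor lies between $1-1/m-e^{-m}$ and $1$.

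Fix $a,b$ and put $\psi(\bg)=\delta_{ab}-g_ag_b$. Weight the law of $\bg$ by $|\psi|$, and take its product with $dr/r$ on $[r_0,r_1]$. The resulting measure $\nu$ has mass at most $\sqrt2\log(r_1/r_0)\le\Lambda$. In $L^2(\nu;\R^2)$, let
\[
\mathbf q_i=\big(\cos(r\,\bg^T\bt^0_i),\ \sin(r\,\bg^T\bt^0_i)\big),\qquad \mathbf p_i=\operatorname{sign}(\psi)\,\mathbf q_i .
\]
These vectors have squared norm at most $\Lambda$, and $\ip{\mathbf p_i}{\mathbf q_j}=(Z^0_e)_{ab}$ for $e=(i,j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Let $\hat F$ be the objective of \eqref{eq:pilot}, let $F(Z)=\frac1m\sum_{e\in E}\ip{M_e}{Z_e}$, and let $D=\sup_{\mathcal Z}|\hat F-F|$. For fixed $a,b$ and sign vectors $x,y$, consider
\[
X=\frac1N\sum_{e=(i,j)\in E_0}(\Gamma_e)_{ab}\,x_iy_j-\frac1m\sum_{e=(i,j)\in E}(M_e)_{ab}\,x_iy_j .
\]
Each summand lies in $[-1,1]$. Apply (F1) to the measurements, given $E_0$. Then apply (F2) and (F1) to the choice of $E_0$. Each step contributes a factor of at most $e^{s^2/(2N)}$, so $\E e^{sX}\le e^{s^2/N}$. By (F3), with the best choice of $s$,
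\[
\E\max_{x,y}X\le2\sqrt{n\log4/N}\le\tfrac52\sqrt{n/N}.
\]
Applying (F4) to each of the $d^2$ entries gives $\E D\le5d^2\Lambda\sqrt{n/N}$.

By the choice of $\hat Z$, we have $F(\hat Z)\ge F(Z^0)-1/m-2D$. By \eqref{eq:model} and Lemma~\ref{lem:fourier}, $\ip{M_e}{Z^0_e}\ge\mu_e-\beta-2/m$. Hence $\frac1m\sum_e\rho_e\le\beta+3/m+2D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Proposition~\ref{prop:online} controls the error on edges that have not been read. The next lemma lets us pass to all edges.

\begin{lemma}\label{lem:cover}
If $m\ge n$, there is a set $\mathcal C$ of proper configurations, depending only on $G$, with $\log|\mathcal C|\le Cn\log m$ and the following property. For every proper $\bu$, some $\bu'\in\mathcal C$ has $\|\Pi_e(\bu)-\Pi_e(\bu')\|_F\le1/m$ for all $e$.
\end{lemma}
\begin{proof}
Any $s\ge v$ real quadratic polynomials in $v$ variables have at most $(100s/v)^v$ sign patterns~\cite[Theorem 6.2.1]{Matousek}. Apply this, with $v=dn$, to the $d^2m(2dm+1)$ polynomials
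\[
(B_e\bu)_a(B_e\bu)_b-\frac r{dm}\|B_e\bu\|^2,\qquad e\in E,\quad a,b\le d,\quad r\in\mathbb Z,\ |r|\le dm .
\]
If two proper configurations have the same pattern, the entries of their matrices $\Pi_e$ differ by at most $1/(dm)$. Choose one proper configuration for each pattern that has one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output has a density, so it is almost surely proper. Write $f_e(\bu)=\alpha_e\sin^2\theta_e(\bu)\in[0,1]$ and $\varepsilon=\Lambda\sqrt{n/N}+\beta$.

Given $E_0$ and its measurements, each $e_k$ is uniform on a set of at least $2m/3$ edges. The deficits are nonnegative, so Proposition~\ref{prop:base} gives $\E\rho_{e_k}\le C\varepsilon$. Apply Proposition~\ref{prop:online} conditionally on the order of the edges and on the measurements on $E_0$, and then average. With $\eta=\frac14\sqrt{n/N}$ this yields
\[
\frac1N\sum_{k=1}^N\E f_{e_k}(\hat\bt^k)\le C\varepsilon .
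\]

Let $U_k=E\setminus(E_0\cup\{e_1,\dots,e_{k-1}\})$. Given $U_k$ and $\hat\bt^k$, the edge $e_k$ is uniform on $U_k$. Every $U_k$ contains the set $E_*$ of the last $m-2N$ edges in the order. Therefore
\begin{equation}\label{eq:unread}
\E\sum_{e\in E_*}f_e(\hat\bt)\le\frac1N\sum_{k=1}^N|U_k|\,\E f_{e_k}(\hat\bt^k)\le Cm\varepsilon .
\end{equation}

The set $E_*$ is a uniformly random subset of $E$ of size at least $m/3$. Fix a proper $\bu$. By (F2) and the inequality $e^{-x}\le1-\frac35x$ on $[0,1]$,
\[
\E\exp\Big(-\sum_{e\in E_*}f_e(\bu)\Big)\le\Big(1-\tfrac35\Risk(\bu)\Big)^{m/3}\le e^{-m\Risk(\bu)/5}.
\]
Replacing $\bu$ by its neighbor in $\mathcal C$ changes each $f_e$ by at most $1/m$. So (F3) gives
\[
\E\sup_{\bu\text{ proper}}\Big(\frac m5\Risk(\bu)-\sum_{e\in E_*}f_e(\bu)\Big)\le\log|\mathcal C|+2 .
\]
Taking $\bu=\hat\bt$ and using \eqref{eq:unread}, we get $\E\Risk(\hat\bt)\le C\varepsilon+Cn\log m/m\le C'\varepsilon$.
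\end{proof}

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
(a) Let $\check\bt$ maximize $\sum_e\ip{\Gamma_e}{\Pi_e(\bu)}$ over the set $\mathcal C$ of Lemma~\ref{lem:cover}. Put
\[
X(\bu)=\sum_{e\in E}\ip{\Gamma_e}{\Pi_e(\bu)-\Gamma^0_e}.
\]
The term for $e$ has mean at most $-\alpha\sin^2\theta_e(\bu)$ and absolute value at most $\sin\theta_e(\bu)$. By (F1),
\[
\E\exp\big(\alpha X(\bu)+\alpha^2m\Err(\bu)/2\big)\le1 .
\]
Comparison with the neighbor of $\bt^0$ in $\mathcal C$ shows that $X(\check\bt)\ge-1$. Hence (F3) gives $\alpha^2m\,\E\Err(\check\bt)/2\le\log|\mathcal C|+1$.

(b) Put $a=d(d+2)\alpha/2$. The hypothesis implies $\alpha^2\le c$, so $a\le1$ if $c$ is small. For a true unit direction $\gamma$, let the measured line be spanned by a unit vector $\by$ with density
\[
1+a\big((\by^T\gamma)^2-1/d\big)
\]
relative to the uniform law. Under the uniform law, $\by\by^T(\by^T\gamma)^2$ has mean $(I_d+2\gamma\gamma^T)/(d(d+2))$. So this noise has no bias and has gap $\alpha$. The densities are at least $1/2$, and any two differ by at most $a$. Their Kullback--Leibler divergence is therefore at most $2a^2$.

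Let $\mathbf c_1,\mathbf c_2,\mathbf c_3$ be the vertices of a unit equilateral triangle. Take $\bt_i=\mathbf c_{\omega_i}+i\be_1/(100n)$, with $\omega_i$ independent and uniform on $\{1,2,3\}$. After normalization, $\kappa\le Cn^3$.

Fix an edge $(i,j)$ and condition on all labels except $\omega_i$. The two values $\omega_i\ne\omega_j$ give lines on this edge at an angle of at least $\pi/4$. The two laws of the data have divergence at most $2a^2\deg(i)\le1/2$, if $c$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$. So for any estimator, the two probabilities of an angular error of at least $\pi/8$ on this edge sum to at least $1/2$. Averaging over the labels and the edges gives $\E\Err\ge\frac16\sin^2(\pi/8)$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Suppose that such an estimator exists. We may assume that $\delta$ is rational and less than $1/2$. Let $K$ be a graph on $r$ vertices, drawn either from $G(r,1/2)$ or with a planted clique of size $s=\lfloor r^{1/2-\delta/2}\rfloor$. Set $k=2r$ and $J=\lfloor r/s\rfloor$. We call the components of $G_k$ blocks.

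\medskip
\noindent{\bf The test.} We build a subgraph $K'$ of $G_k$. Place $K$ on half of the first block, and $J-1$ disjoint $s$-cliques on the other half. Place $J$ disjoint $s$-cliques in every other block. Include each remaining edge of $G_k$, other than the pairs inside $V(K)$, independently with probability $1/2$. Finally, relabel the vertices by a uniformly random automorphism of $G_k$.

For $e\in K'$, independently, let $\Gamma_e=\be_2\be_2^T$ with probability $2/3$. In all other cases let $\Gamma_e=\be_1\be_1^T$. Run the estimator on these data, within its time bound, to obtain $\hat\bt$. Call an edge \emph{steep} if $\be_2^T\Pi_e(\hat\bt)\be_2\ge1/2$. For $v\in V(K)$, let $X_v$ be the set of vertices of $K$ joined to $v$ by a steep edge. Answer ``planted'' if some $X_v$ has at least $s/2$ vertices and spans edge density at least $3/4$ in $K$.

\medskip
\noindent{\bf The null case.} By Hoeffding's inequality, $G(r,1/2)$ contains such a set with probability at most
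\[
\sum_{x\ge s/2}r^x\exp\Big(-\frac18\binom x2\Big)=o(1).
\]

\noindent{\bf The planted case.} Let $\mathcal F$ be the family of all the placed cliques, including the one hidden in $K$. It has $J$ members in each block. Given $\mathcal F$ and its hidden member, $K'$ contains the edges inside members of $\mathcal F$, and contains the other edges independently with probability $1/2$. The automorphisms of $G_k$ act transitively on such families with one marked member. Hence, given $\mathcal F$, the hidden clique is uniform in $\mathcal F$ and independent of the measurements.

We next check that, given $\mathcal F$, the data are close to an instance of our model. Let each member of $\mathcal F$, and each remaining vertex, form a group. Number the groups, and let $g(i)\le n$ be the group of vertex $i$. Put
\[
\bt_i=g(i)\,\be_1+i\,n^{-5}\be_2 .
\]
After normalization, the bound $\kappa=n^{14}$ is valid. Inside a group the true line is spanned by $\be_2$, and $M_e=\frac13\be_1\be_1^T+\frac23\be_2\be_2^T$ fits the model.

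Between groups, $M_e=\frac23\be_1\be_1^T+\frac13\be_2\be_2^T$, while the true line makes an angle $\phi_e$ with $\be_1$, where $|\tan\phi_e|\le n^{-4}$. Modify the law on such an edge by returning, with probability $p_e$, the line spanned by $\be_1+\operatorname{sign}(\phi_e)\be_2$. Choose $p_e$ so that
\[
\frac{3p_e}{1-p_e}=|\tan2\phi_e| .
\]
Then $p_e\le n^{-4}$. The modified mean has the true line as its leading eigenvector, with gap at least $(1-p_e)/3\ge1/4$. So the modified data fit the model exactly, and they are within total variation distance $n^{-2}$ of ours. Since $\Err\le1$ and $n/m=2/(k-1)$, our data give $\E\Err(\hat\bt)=O(r^{-1/2-\delta})$.

Call an edge \emph{wrong} if it is steep and joins two groups, or is not steep and lies inside a group. For large $n$, a wrong edge has $\sin^2\theta_e\ge1/3$. Thus the expected number of wrong edges is $O(mr^{-1/2-\delta})=O(nr^{1/2-\delta})$.

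The members of $\mathcal F$ cover at least $n/4$ vertices. Given $\mathcal F$ and $\hat\bt$, a random vertex $v$ of the hidden clique is uniform among these. So $v$ meets $O(r^{1/2-\delta})=o(s)$ wrong edges in expectation. By Markov's inequality, with probability $1-o(1)$ the set $X_v$ differs from the hidden clique in $o(s)$ vertices. The test then answers ``planted''.

Both error probabilities tend to zero, and the test runs in time polynomial in $r$. This contradicts the planted clique hypothesis. \qed

\end{document}
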